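# One Thumb Is Not Enough: Exact Loss Weighting for Rare Classes with Non-Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss weights in last layer retraining must account for the ratio of dimension to sample size. The known prescription is derived for square loss and two isotropic Gaussian classes, and it reaches real features only through a heuristic effective dimension. We derive the exact asymptotics of weighted cross-entropy for arbitrary sub-Gaussian class distributions and any number of classes. Rare classes may have sample sizes proportional to the dimension, provided the weighted sample as a whole is much larger. The effective dimension turns out to be a function of the input. As a result, class weights can fail completely: on a well-specified problem, every class weight and every threshold give worst-class error near one. We then give per-example weights, computed from the training data, that remove the bias for every such distribution. With weight decay, refitting with these weights converges geometrically to the population classifier plus centered noise, at any fixed ratio of dimension to minority sample size.

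## 1 Introduction

Retraining the last layer with a weighted loss is a standard remedy for poor accuracy on rare classes. The textbook weight for a class with $n_k$ examples is $1/n_k$. It is justified when $n_k$ is much larger than the feature dimension $d$, which is what fails for a rare class.

Stromberg, Thrampoulidis and Sankar [1] showed that the weight should then depend on $d$. For square loss and two isotropic Gaussian classes, their equal-error weights are proportional to $1/(n_k-d/2)$ and require $d<2\min_k n_k$. On real features they replace $d$ by a number of principal components, and they leave a principled choice open. The underlying question is broader. For cross-entropy and non-Gaussian features, what does a nonvanishing $d/n_k$ do to the classifier, and which weights undo it?

We answer this question in a regime that includes rare events against an abundant background, and long-tailed problems with many classes. The fitted score of class $k$ at a point $x$ carries estimation noise of some variance $x^\top V_kx$. The softmax exponentiates this noise, so training sees a score inflated by $\frac12x^\top V_kx$. It compensates by lowering the mean score where the variance is large. A class weight can cancel a constant shift, but this shift varies with $x$.

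Our contributions are as follows.

- We reduce weighted cross-entropy to a deterministic system and describe the fitted parameters of every class simultaneously (Theorem 1). We do not assume Gaussianity, independent coordinates, concentration of quadratic forms, or a correct model.
- We show that repeatedly weighting each example by $\exp(-\frac12\times\text{estimated score variance})$ removes the bias at a geometric rate, however large the constant $d/n_k$ is (Theorem 2).
- When the score variance concentrates, we identify the effective dimension (Corollary 2). For many Gaussian classes, the weights $e^{d/(2n_k)}/n_k$ balance all pairs of classes at once (Corollary 3).
- We give a binary problem on which every class weight and threshold have worst-class error at least $1-\varepsilon$, while one round of our weighting has error at most $\varepsilon$ (Theorem 3).

### 1.1 Related Work

**Exact asymptotics.** Logistic and softmax regression in proportional dimension are well understood for Gaussian data and a fixed number of classes [2, 3, 4]. Imbalanced Gaussian mixtures are studied in [1, 5, 6]. El Karoui [7] showed that variation in feature norms changes high-dimensional limits. Yaakoubi et al. [8] describe non-Gaussian limits under a concentration assumption, with multiclass equations that are conditional on a min–max claim. Our scaling is different, and it permits a complete proof without such assumptions.

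**Infinite imbalance.** Owen [9] showed that logistic regression with an infinite majority class depends on the minority only through its mean; see also [10, 11]. These works keep $d$ fixed. Theorem 1 can be read as a high-dimensional, multiclass counterpart of Owen's limit.

**Bias correction.** The corrections in [12, 13, 14] remove the leading term of a low-dimensional bias expansion. The trace functional in our convergence proof is closely related to the penalty in [14]. Subtracting half a variance in an exponent is familiar from corrected scores [15]. Leverage-dependent weights correct inversion bias in [16], and an offset $d/n_k$ is known for centroid classifiers [17]. Our contribution is an iteration that removes the whole limiting bias when $d/n_k$ is not small.

**Long-tailed losses.** Logit adjustment [18], the equalization loss [19] and the seesaw loss [20] place weights inside the softmax. We use the same form of loss and derive the weights.

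## 2 Problem Setup

We write $\|\cdot\|$ for Euclidean and operator norms, $Ph=\int h\,dP$, and $Q$ for the standard Gaussian tail function. Limits are taken as $d\to\infty$, and all problem parameters may depend on $d$. The symbols $o_P$ and $O_P$ always refer to the **maximum over classes**, or over pairs of classes.

### 2.1 Data and Metrics

The samples are independent. Class $k\in[K]$ has $n_k$ samples from a distribution $P_k$ on $\mathbb R^d$ with mean $\mu_k$ and covariance $\Sigma_k$. Its sample mean and covariance are $\bar x_k$ and $\hat\Sigma_k$. The class receives total weight $q_k>0$, where $\sum_kq_k=1$, so example $i$ has weight $\omega_i=q_{y_i}/n_{y_i}$. Put
$$P=\sum_kq_kP_k,\qquad \hat P=\sum_i\omega_i\delta_{x_i}.$$

We fit scores $f_k(x)=\theta_k^\top x+b_k$ by minimizing
$$\mathcal L(f)=\sum_i\omega_i\Big[\log\sum_kq_k\,w_k(x_i)\,e^{f_k(x_i)}-f_{y_i}(x_i)\Big]+\frac12\sum_kq_k\lambda_k\|\theta_k\|^2. \tag{1}$$
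For $w\equiv1$ this is class-weighted cross-entropy with logits $f_k+\log q_k$. The *example weight* $w_k(x_i)>0$ sets how strongly example $i$ pushes against class $k$, and it is used only in training. We normalize scores by $\sum_kq_kb_k=0$, and also by $\sum_kq_k\theta_k=0$ when there is no penalty. The *population classifier* $f^*=(\theta^*,b^*)$ minimizes the expectation of (1) with $w\equiv1$.

The pairwise error $\mathcal R_{j\to k}$ is the probability that a test point from $P_j$ scores higher for $k$ than for $j$. For two classes, the worst-class error (WCE) is the larger of the two class errors.

We assume the following for a constant $C_0$.

- **(A1)** $\|\mu_k\|\le C_0$, and $P_ke^{u^\top(x-\mu_k)}\le e^{C_0\|u\|^2}$ for all $u$.
- **(A2)** $n_k\ge d/C_0$, and $n=\sum_kn_k\le d^{C_0}$.
- **(A3)** $\Delta:=d\sum_i\omega_i^2=\sum_kq_k^2\,d/n_k\to0$.
- **(A4)** Either all $\lambda_k\in[1/C_0,C_0]$ (the *penalized case*), or all $\lambda_k=0$ and $\operatorname{Cov}_P(x)\succeq I/C_0$.

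Assumption (A3) holds for unweighted training whenever $n/d\to\infty$. It also holds for weights comparable to inverse frequencies whenever $K\to\infty$. In the second case the number of parameters may exceed $n$ by any constant factor.

## 3 Asymptotic Analysis of Weighted Cross-Entropy

### 3.1 Weighted ERM

Let $A_k$ be deterministic symmetric matrices with $\max_k\|A_k\|=O(1/d)$. We say that example weights, which may depend on the data, *track* $A$ if
$$\max_i|\log w_k(x_i)|=O_P(1),\qquad \hat P\big|\log w_k+\tfrac12x^\top A_kx\big|=o_P(1). \tag{2}$$
Ordinary class weighting tracks $A=0$. Consider the following system in $(m_k,\beta_k,H_k,V_k)$:
$$r_k(x)=\frac{\exp\big(m_k^\top x+\beta_k+\frac12x^\top(V_k-A_k)x\big)}{Z(x)},\qquad\sum_kq_kr_k(x)=1, \tag{3a}$$
$$Pr_k=1,\qquad P[r_kx]+\lambda_km_k=\mu_k, \tag{3b}$$
$$H_k=P[r_kxx^\top]+\lambda_kI,\qquad V_k=H_k^{-1}\Sigma_kH_k^{-1}/n_k. \tag{3c}$$
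The second equation in (3a) defines $Z$. We normalize $(m,\beta)$ like $(\theta,b)$, and call a solution *bounded* if $\max_k(\|m_k\|+|\beta_k|+\|H_k^{-1}\|)=O(1)$. For a minimizer $\hat f$ of (1), define
$$\hat r_k=\frac{w_ke^{\hat f_k}}{\sum_jq_jw_je^{\hat f_j}},\qquad\hat H_k=\hat P[\hat r_kxx^\top]+\lambda_kI,\qquad\hat V_k=\hat H_k^{-1}\hat\Sigma_k\hat H_k^{-1}/n_k. \tag{4}$$

**Theorem 1 (Weighted ERM Solution).** *Assume (A1)–(A4), and let the example weights track $A$.*

*(i) In the penalized case, (3) has a unique solution for large $d$, and it is bounded.*

*(ii) In either case, suppose that (3) has a bounded solution. Then (1) has a minimizer with probability tending to one, and every minimizer satisfies*
$$\big\|\hat\theta_k-m_k-H_k^{-1}(\bar x_k-\mu_k)\big\|+|\hat b_k-\beta_k|=o_P(1). \tag{5}$$

*(iii) In the setting of (ii), the weights $\exp(-\frac12x^\top\hat V_kx)$ track $V$.*

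*Proof Sketch.* The noise terms of different classes are independent, so the softmax denominator averages to $Z$. This makes the parameters in (5) nearly stationary. Convexity then controls the error on average over classes, and a Jensen bound on the denominator extends the control to each class. The full proof is in Appendices A.1–A.4.

When $n_k$ is proportional to $d$, the noise term in (5) typically has norm of order one. It affects predictions as follows.

**Corollary 1 (Test Scores).** *In the setting of Theorem 1(ii), for each bounded Lipschitz $\varphi$ and all $j\ne k$,*
$$P_j\,\varphi(\hat f_j-\hat f_k)=\mathbb E\,\varphi\Big((m_j-m_k)^\top x+\beta_j-\beta_k+\sqrt{x^\top(V_j+V_k)x}\;G\Big)+o_P(1),$$
*where $x\sim P_j$ and $G\sim\mathcal N(0,1)$ are independent.*

The population classifier solves (3a) and (3b) with the quadratic term deleted. Let $r^*,Z^*,H^*,V^*$ be the corresponding quantities. It follows that
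$$(\theta^*,b^*,H^*,V^*)\ \text{ solves (3) for }A=V^*. \tag{6}$$
In the penalized case this solution is bounded, by Lemma 4.

**Corollary 2 (Effective Dimension).** *Assume (A1)–(A4), that the solution (6) is bounded, and that $\max_k\operatorname{Var}_P(x^\top V_k^*x)\to0$. Put*
$$d_k=\operatorname{tr}\big(H_k^{*-1}\Sigma_kH_k^{*-1}P[xx^\top]\big).$$
*Then, up to a common constant in the intercepts, the fit with $w\equiv1$ satisfies*
$$\hat\theta_k=\theta_k^*+H_k^{*-1}(\bar x_k-\mu_k)+o_P(1),\qquad\hat b_k=b_k^*-\frac{d_k}{2n_k}+o_P(1).$$

Thus one number per class describes the bias when the score variance concentrates. In general its role is played by the function $x\mapsto n_k\,x^\top V_k^*x$.

### 3.2 Variance-Weighted ERM

By (6), the weights $\exp(-\frac12x^\top V^*_kx)$ remove the bias. However, $V^*$ depends on the population classifier, which cannot in general be estimated consistently. The ordinary fit estimates only the $V$ of its own biased solution. We show that iterating overcomes this.

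**Variance weighting.** In round $0$, minimize (1) with $w\equiv1$. In round $t\ge1$, compute $\hat V^{t-1}$ from the previous fit by (4), and minimize (1) with
$$w_k^t(x)=\exp\big(-\tfrac12x^\top\hat V_k^{t-1}x\big).$$
Each round is one convex fit on the same data.

**Theorem 2 (Variance Weighting Removes the Bias).** *Assume (A1)–(A4) in the penalized case. There are $C<\infty$ and $\gamma<1$, depending only on $C_0$, such that for every fixed $t$, with probability tending to one,*
$$\max_k\Big(\big\|\hat\theta_k^t-\theta_k^*-H_k^{*-1}(\bar x_k-\mu_k)\big\|+|\hat b_k^t-b_k^*|\Big)\le C\gamma^t.$$

*Proof Sketch.* By Theorem 1, round $t$ follows (3) with $A=V^{t-1}$. The matrix $-V_k/2$ is the gradient of the convex function $H\mapsto\operatorname{tr}(H^{-1}\Sigma_k)/(2n_k)$. The recursion therefore has the structure of a Bregman proximal point method for the population problem, and it converges without any smallness condition on $d/n_k$. The full proof is in Appendix A.6.

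After weighting, each class has its population slope and intercept, up to a mean-zero term that is linear in the sampling error of its own mean.

## 4 Application to Imbalanced Classification

### 4.1 Where Class Weights Suffice

**Corollary 3 (Equal Error Weights).** *Let $P_k=\mathcal N(\mu_k,\Sigma)$ with any $\Sigma\succ0$, and take $\lambda_k=0$ and $w\equiv1$. Assume (A2), (A3), and $s_{jk}:=\frac12\|\Sigma^{-1/2}(\mu_j-\mu_k)\|\in[1/C_0,C_0]$ for $j\ne k$. Then the scores $\hat f_k+d/(2n_k)$ satisfy*
$$\mathcal R_{j\to k}=Q\Bigg(\frac{s_{jk}^2}{\sqrt{s_{jk}^2+\Delta_{jk}}}\Bigg)+o_P(1),\qquad\Delta_{jk}=\frac d{4n_j}+\frac d{4n_k}. \tag{7}$$
*If $K\to\infty$, the class weights $\omega_i\propto e^{d/(2n_{y_i})}/n_{y_i}$ satisfy (A3), and their logits attain (7) without adjustment.*

Formula (7) is symmetric in $j$ and $k$, so all pairs are balanced at once. These weights agree with those of [1] to first order in $d/n_k$, but they have no pole at $d=2n_k$.

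For two classes with $n_-/d\to\infty$, the corollary applies to the unweighted fit. The equal-error WCE in [1, Theorem 2] is (7) with the argument of $Q$ multiplied by $\sqrt{1-\Delta_{jk}}$, and is therefore larger.

### 4.2 Where Every Class Weight Fails

Let $K=2$ and $x=(a,az)$, where $a\in\{0,1\}$ and $z\sim\mathcal N(0,I_{d-1})$ is independent of $(a,y)$. For $\eta\in(0,\frac12]$ and $\delta>0$, take
$$P_+(a=1)=P_-(a=0)=1-\eta,\qquad d/n_+\to(1-\eta)\delta,\qquad n_-=d^2,\qquad\lambda_\pm=0.$$
The logistic model is well specified, and predicting from $a$ has WCE $\eta$. Put $\ell=\log\frac{1-\eta}\eta$.

**Theorem 3 (Separation).** *Fix $\varepsilon\in(0,\frac12)$. Let $\eta$ be small enough and $\delta=\ell^{3/2}$. With probability tending to one:*

*(a) For every $q_+\in(0,1)$, every minimizer of (1) with $w\equiv1$, and every decision threshold, the WCE is at least $1-\varepsilon$.*

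*(b) For $q_\pm=n_\pm/n$, the classifier $\operatorname{sign}(\hat f^1_+-\hat f^1_-)$ from one round of variance weighting has WCE at most $\varepsilon$.*

Part (a) includes weights that violate (A3). The proof, in Appendix A.7, also gives the mechanism. For any $\eta$ and $\delta$, the unweighted fit assigns $a$ the limiting coefficient $2\ell-\delta/2$ instead of $2\ell$. For $\eta=\frac12$ the attribute is independent of the label and still receives the coefficient $-\delta/2$. Estimation noise alone can thus make a classifier rely on a spurious attribute.

## 5 Limitations and Broader Impacts

**Limitations.** Assumption (A3) excludes a fixed number of equally weighted classes with $n_k$ proportional to $d$, so Theorem 1 does not contain the main theorem of [1]. The class means are bounded. When $K\to\infty$, our results therefore concern scores and pairwise errors, and do not cover high top-1 accuracy among all classes. Theorem 2 requires weight decay. It removes the bias relative to $f^*$, and we do not claim that this minimizes WCE for every distribution. The results are asymptotic, and we report no experiments.

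**Broader impacts.** A subgroup with more variable features can receive systematically lower scores for a rare condition, even when the condition is equally common in all subgroups. Class weights need not repair this, so subgroup errors should be checked separately.

## 6 Conclusion

For rare classes, high dimension changes cross-entropy training by adding half the score variance to each logit. When that variance is constant, it defines an effective dimension and a correction per class suffices. When it varies, every class weight can fail. Example weights computed from the fit itself remove the bias in both cases.

## A Proofs

### A.1 Technical Tools

Throughout, $d$ is large, and $c,C,C_p$ are positive constants that do not depend on $d$ or the class. Write $\tilde x=(x,1)$, and identify an affine function $h(x)=v^\top x+h(0)$ with its coefficient vector. Let $\chi=1$ in the penalized case and $\chi=0$ otherwise.

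For independent $x,x'$ drawn from any classes, (A1) gives, for each fixed $p$,
$$\mathbb Ee^{u^\top x}\le Ce^{C\|u\|^2},\quad\mathbb Ee^{p\|x\|^2/d}\le C_p,\quad\Pr(\|x\|^2>Cd)\le e^{-d},\quad\|x^\top Mx'\|_{L^p}\le C_p\sqrt d\,\|M\|. \tag{8}$$
The middle two bounds follow by integrating the first over a Gaussian $u$.

We use Burkholder's inequality for martingale differences in the form $\|\sum_lM_l\|_{L^p}\le C_p(\sum_l\|M_l\|_{L^p}^2)^{1/2}$ for $p\ge2$. Since $K\le d^{C_0}$, variables indexed by classes or pairs are $o_P(1)$ if their $L^p$ norms are at most $C_pd^{-1/2}$ for every $p$. We refer to this as the union bound.

**Lemma 1.**

*(a) With probability tending to one, all $\|x_i\|^2\le Cd$, and $\|\bar x_k\|$, $\|\hat\Sigma_k\|$ and $\|\hat P[\tilde x\tilde x^\top]\|$ are all at most $C$.*

*(b) Fix $L$. If the deterministic functions $\varphi_k(x;s,t)$ are bounded by $L$ and $L$-Lipschitz in $(s,t)$, then*
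$$\sup_{\|h\|,\|h'\|\le L}\big|(\hat P-P)\,\varphi_k(x;h(x),h'(x))\big|=o_P(1).$$

*(c) There is $c_1>0$ such that, with probability tending to one, every set $E$ with $\hat P(E)\ge1-c_1$ and every affine $h$ with slope $v$ satisfy $\hat P[1_E|h|]+\chi\|v\|\ge c_1\|h\|$.*

*Proof.* (a) Use (8). Also, since $n_k\ge d/C_0$, Bernstein's inequality on a net [21, Ch. 4] bounds the empirical second moment matrix of each class by $C$, with probability at least $1-2e^{-d}$. The matrix $\hat P[\tilde x\tilde x^\top]$ is a convex combination of these.

(b) Let $\epsilon$ denote independent random signs. Vector contraction [22] states that $\mathbb E\sup_s\sum_i\epsilon_i\psi_i(s)\le\sqrt2\,\mathbb E\sup_s\sum_{i,l}\epsilon_{il}\phi_{il}(s)$ whenever $|\psi_i(s)-\psi_i(s')|\le\|\phi_i(s)-\phi_i(s')\|$. With symmetrization, it bounds the mean of each one-sided supremum by $CL^2\,\mathbb E\|\sum_i\epsilon_i\omega_i\tilde x_i\|\le CL^2\sqrt\Delta$. By the bounded differences inequality, an excess $t$ over the mean has probability at most $\exp(-ct^2d/(L^2\Delta))$. Sum over $k$.

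(c) Let $\|h\|=1$. If $\chi=1$, then $\hat P|h|\ge|h(0)|-C\|v\|$. If $\chi=0$, then $Ph^2\ge c$ and $Ph^4\le C$. The Paley–Zygmund inequality then gives $P(|h|\wedge1)\ge c$, and (b) transfers this to $\hat P$. In both cases $\hat P|h|+\chi\|v\|\ge c$. By (a), removing the complement of $E$ costs at most $C\sqrt{c_1}$. Take $c_1$ small. ∎

### A.2 The Noise of One Class

Fix a bounded solution of (3). Then $\|V_k\|\le C/d$. For fixed $p\ge1$, (8) and Jensen's inequality for the sum defining $Z$ give
$$P_jZ^{\pm p}\le C_p,\qquad P_jr_k^{\pm p}\le C_p. \tag{9}$$
Define
$$D_k=H_k^{-1}(\bar x_k-\mu_k),\qquad g_k(x)=r_k(x)\exp\big(D_k^\top x-\tfrac12x^\top V_kx\big).$$
The vector $D_k=n_k^{-1}\sum_l\xi_l$ is an average of i.i.d. centered sub-Gaussian vectors, and its covariance is $V_k$. As in (8), $\mathbb Ee^{p\|D_k\|^2}\le C_p$, also after deleting one summand.

**Lemma 2.** *Suppose that $|\Phi(u)|$, $\|\nabla\Phi(u)\|$ and $\|\nabla^2\Phi(u)\|$ are at most $Ce^{C\|u\|^2}$. For $D=D_k$ or $D=D_j-D_k$, we have $\|\Phi(D)-\mathbb E\Phi(D)\|_{L^p}\le C_pd^{-1/2}$.*

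*Proof.* Let $D'$ omit the summand $\xi_l/n_k$. By Taylor's formula and the independence of $\xi_l$ and $\nabla\Phi(D')$,
$$\|\Phi(D)-\Phi(D')\|_{L^p}\le C_p(1/n_k+d/n_k^2)\le C_p/n_k.$$
The corresponding Doob martingale difference has at most twice this norm. Apply Burkholder's inequality. ∎

**Lemma 3.** *We have*
$$Pg_k=1+o_P(1),\qquad P[g_kx]=P[r_kx]+P[r_kxx^\top]D_k+o_P(1),\qquad\|P[(g_k-r_k)xx^\top]\|_F=o_P(\sqrt d).$$

*Proof.* Drop the index $k$ except in $n_k$. Let $\phi(x)=(1,x,xx^\top/\sqrt d)$, with the Frobenius norm on the last component, and put
$$\Psi(u)=P\big[r\,(e^{u^\top x-x^\top Vx/2}-1)\,\phi\big]-\big(0,\;P[rxx^\top]u,\;0\big).$$
We must show that $\Psi(D)=o_P(1)$. Since $\|M\|_F\le\sqrt d\|M\|$, Cauchy–Schwarz gives, for every function $F$,
$$\|P[F\phi]\|\le C\|F\|_{L^2(P)}. \tag{10}$$
Hence $\Psi$ and its first two derivatives along unit vectors are bounded by $Ce^{C\|u\|^2}$. By Lemma 2 for $\Phi=\|\Psi\|^2$ and the union bound, it suffices to show that $\mathbb E\|\Psi(D)\|^2\to0$ uniformly in $k$.

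Let $\kappa(x)=\log\mathbb Ee^{D^\top x}$, and let $\tau$ be the third moment tensor of $\xi_1$. The cumulant generating function of $\xi_1$ has bounded derivatives up to order four on the unit ball. So for $x,x'$ in $B=\{\|x\|^2\le Cd\}$,
$$\kappa(x)=\tfrac12x^\top Vx+\frac{\tau(x,x,x)}{6n_k^2}+O(d^{-1}),\qquad x'^\top\nabla\kappa(x)=x^\top Vx'+\frac{\tau(x,x,x')}{2n_k^2}+O(d^{-1}).$$
The terms in $\tau$ are $O(d^{-1/2})$. By (8)–(10), restricting all integrals to $B$ and replacing $\frac12x^\top Vx$ by $\kappa(x)$ changes $\Psi(D)$ by $o(1)$ in $L^2$. With $\zeta(x)=e^{D^\top x-\kappa(x)}-1-D^\top x$, the result is
$$P[1_B\,r\,\zeta\,\phi]+P\big[1_B\,r\,D^\top x\;(1,0,xx^\top/\sqrt d)\big]. \tag{11}$$
Put $\Gamma=\kappa(x+x')-\kappa(x)-\kappa(x')$. It equals $x^\top Vx'+O(d^{-1/2})$ and is bounded on $B\times B$. We have
$$\mathbb E\,\zeta(x)\zeta(x')=e^\Gamma-1-x'^\top\nabla\kappa(x)-x^\top\nabla\kappa(x')+x^\top Vx'.$$
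By the expansions above, the last three terms sum to $-\Gamma+O(d^{-1})$. Therefore $\mathbb E\,\zeta(x)\zeta(x')=O((x^\top Vx')^2+d^{-1})$.

In every $L^p(P\otimes P)$, (8) gives $x^\top Vx'=O(d^{-1/2})$ and
$$\langle\phi(x),\phi(x')\rangle=1+x^\top x'+(x^\top x')^2/d=O(\sqrt d).$$
Writing the squared norm as a double integral shows that the first term of (11) has second moment $O(d^{-1/2})$. The second term has second moment at most
$$(P\otimes P)\big[r(x)r(x')\,|x^\top Vx'|\,(1+(x^\top x')^2/d)\big]=O(d^{-1/2}).\qquad∎$$

### A.3 Properties of the System

This subsection concerns the penalized case.

**Lemma 4.** *Replace $V_k-A_k$ in (3a) by a symmetric $U_k$ with $\|U_k\|\le C_1/d$. Then (3a) and (3b) have a unique normalized solution. It is continuous in $U$, and $\|m_k\|+|\beta_k|\le C(C_0,C_1)$.*

*Proof.* Put $u_k=\frac12x^\top U_kx$. The equations are the stationarity conditions of
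$$F(m,\beta)=P\log Z-\sum_kq_k(m_k^\top\mu_k+\beta_k)+\frac12\sum_kq_k\lambda_k\|m_k\|^2.$$
On $\{\sum_kq_k\beta_k=0\}$ this function is strictly convex. Jensen's inequality gives $\log Z\ge\sum_kq_k(m_k^\top x+u_k)$, so $F\ge c\sum_kq_k\|m_k\|^2-C$. Since also $\log Z\ge\log q_k+m_k^\top x+\beta_k+u_k$ for each $k$, $F$ is coercive. It therefore has a unique minimizer.

At the minimizer, $F\le F(0)\le C$. Hence $\sum_kq_k\|m_k\|^2\le C$ and $P\log Z\le C$, and the Jensen bound gives $PZ^{-2}\le C$.

With this $Z$ held fixed, (3b) says that $(m_k,\beta_k)$ minimizes the convex function
$$P\big[e^{m^\top x+\beta+u_k}/Z\big]-m^\top\mu_k-\beta+\tfrac12\lambda_k\|m\|^2.$$
Its value at zero is at most $C$. By Jensen's inequality, its first term is at least $e^t$ with $t=\beta-C\|m\|-C$. As $e^t-t\ge|t|$, we get $|t|+c\|m_k\|^2\le C$ at the minimizer. This proves the bound. Continuity follows from uniqueness and compactness. ∎

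Consider two such solutions, for $U$ and $U'$, with $H$ and $H'$ defined by (3c). Expanding $\log(r_k/r_k')$ and using (3b) gives
$$\begin{aligned}J_k&:=P\Big[(r_k-r_k')\log\frac{r_k}{r_k'}\Big]+\lambda_k\|m_k-m_k'\|^2\\&\phantom{:}=\tfrac12\langle U_k-U_k',\,H_k-H_k'\rangle-P\Big[(r_k-r_k')\log\frac Z{Z'}\Big].\end{aligned} \tag{12}$$
The last term vanishes when averaged with the weights $q_k$.

The function $T_k(H)=\operatorname{tr}(H^{-1}\Sigma_k)/(2n_k)$ has gradient $-H^{-1}\Sigma_kH^{-1}/(2n_k)$. For $H,H'\succeq I/C_0$, its Bregman divergence is
$$B_k(H,H')=\frac{\operatorname{tr}\big[H'^{-1}(H-H')H^{-1}(H-H')H'^{-1}\Sigma_k\big]}{2n_k}\in\big[0,\;C\|H-H'\|^2\big]. \tag{13}$$
In particular, $T_k$ is convex.

### A.4 Proof of Theorem 1

**Part (i).** Given $V$, solve (3a) and (3b) by Lemma 4 and recompute $V$ by (3c). Since $H_k\succeq I/C_0$, this continuous map sends $\{0\preceq V_k\preceq CI/d\}$ into itself for some $C=C(C_0)$. Brouwer's theorem gives a solution, and Lemma 4 bounds it.

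For two solutions, (12) and the convexity of $T_k$ give
$$\sum_kq_kJ_k=\frac12\sum_kq_k\langle V_k-V_k',H_k-H_k'\rangle\le0.$$
So $r=r'$ and $m=m'$, which determine $H$, $V$ and $\beta$.

**Part (ii).** Define the candidate $f^\circ$ and its softmax ratios $\rho$ by
$$f_k^\circ(x)=(m_k+D_k)^\top x+\beta_k,\qquad\rho_k=\frac{w_ke^{f_k^\circ}}{\sum_jq_jw_je^{f_j^\circ}}=\frac{\upsilon_kg_k}{\sum_jq_j\upsilon_jg_j},$$
where $\upsilon_k=w_ke^{x^\top A_kx/2}$. When using $O_P(1)$ bounds, we work on an event of arbitrarily high probability on which they are constants.

*Step 1: the denominator averages.* We claim that, for every fixed $p$,
$$\hat Pg_k^{\pm p}=O_P(1),\qquad\hat P\rho_k^{\pm p}=O_P(1),\qquad\hat P|\rho_k-g_k|^2=o_P(1). \tag{14}$$

For a sample $i$ of class $k$, write $D_k^\top x_i=D_{k,-i}^\top x_i+O((1+\|x_i\|^2)/n_k)$, where $D_{k,-i}$ is independent of $x_i$. Then $\mathbb Eg_k(x_i)^{\pm p}\le C_p$ by (8) and (9). So the own-class contributions to $\hat Pg_k^{\pm p}$, summed over all $k$, have bounded mean.

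For the other samples, condition on $D_k$ with $\|D_k\|\le C$. They contribute a weighted sum of independent variables with bounded moments, and $\sum_i\omega_i^2\le1/d$. Burkholder's inequality and the union bound complete the first claim.

Next fix a sample $i$ of class $j$, and condition on $x_i$ with $\|x_i\|^2\le Cd$. The ratios $g_k(x_i)/r_k(x_i)$ for $k\ne j$ are independent. By the expansion of $\kappa$ in Lemma 3, they have mean $1+O(d^{-1/2})$. For every $k$, including $j$, the ratio is within $C\sqrt{d/n_k}$ of one in $L^2$, because $|e^t-1|\le|t|e^{|t|}$. Using $\sum_kq_kr_k=1$, (9) and $q_j\sqrt{d/n_j}\le\sqrt\Delta$, we obtain
$$\mathbb E\Big[1_{\{\|x_i\|^2\le Cd\}}\Big|\sum_kq_kg_k(x_i)-1\Big|\Big]\le C(d^{-1/2}+\sqrt\Delta).$$

By (2), $\log\upsilon_k$ is bounded on the sample and tends to zero in $L^1(\hat P)$. Hence $S=\sum_jq_j\upsilon_jg_j$ tends to one in $L^1(\hat P)$, and Jensen's inequality gives $\hat PS^{\pm p}=O_P(1)$. Hölder's inequality now yields the rest of (14).

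*Step 2: the gradient is small.* Let $\|h\|\le1$. Truncating $g_k$ at $T$ and $h$ at $\pm T$ changes $\hat P[g_kh]$ by at most
$$(\hat Pg_k^4)^{1/4}(\hat Ph^2)^{1/2}\,\hat P(g_k>T\text{ or }|h|>T)^{1/4}\le CT^{-1/2}.$$
The same bound holds under $P$. The truncated product is bounded and Lipschitz in $(D_k^\top x,h(x))$. Applying Lemma 1(b) and then letting $T\to\infty$ gives $(\hat P-P)[g_k\tilde x]=o_P(1)$.

Combining this with (14), Lemma 3 and (3), we find
$$\nabla_k:=\hat P[\rho_k\tilde x]+\lambda_k(m_k+D_k,\,0)-(\bar x_k,1)=o_P(1). \tag{15}$$
Indeed, $P[r_kx]+\lambda_km_k=\mu_k$ and $(P[r_kxx^\top]+\lambda_kI)D_k=\bar x_k-\mu_k$.

*Step 3: control on average.* Let $h_k$ be affine with slope $v_k$. By the invariance of (1), we may assume that $\sum_kq_kh_k$ has zero intercept, and also zero slope if $\chi=0$. Put $N=\sum_kq_k\|h_k\|$. Then
$$\mathcal L(f^\circ+h)-\mathcal L(f^\circ)=\sum_kq_k\langle\nabla_k,h_k\rangle+\hat P\mathcal K+\frac12\sum_kq_k\lambda_k\|v_k\|^2, \tag{16}$$
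where $\mathcal K=\log\sum_kq_k\rho_ke^{h_k}-\sum_kq_k\rho_kh_k\ge0$.

For a centered variable $X$, the identity $e^X=e^{X_+}+e^{-X_-}-1$ and Jensen's inequality give $\mathbb Ee^X\ge\cosh(\frac12\mathbb E|X|)$. Apply this with the class drawn from the probabilities $q_k\rho_k(x)$. Since $\psi=\log\cosh$ is convex,
$$\hat P\mathcal K\ge\psi(Y/4),\qquad Y=\sum_{j,k}q_jq_k\,\hat P\big[\rho_j\rho_k|h_j-h_k|\big].$$
By (14), $\rho_j\rho_k\ge c$ on a set of $\hat P$-measure at least $1-c_1$. Lemma 1(c) therefore gives
$$N\le\sum_{j,k}q_jq_k\|h_j-h_k\|+\chi\sum_kq_k\|v_k\|\le C\Big(Y+\chi\sum_kq_k\|v_k\|\Big).$$
So (16) is at least $c\min(N^2,N)-N\max_k\|\nabla_k\|$. By (15), a minimizer exists with probability tending to one. At any minimizer, $N=o_P(1)$ and $\hat P\mathcal K=o_P(1)$.

*Step 4: control of each class.* At a minimizer, put $h_k'=h_k-\sum_jq_jh_j$, with slope $v_k'$, and let $W=\sum_kq_k\rho_ke^{h_k'}$. Then $\hat r_k=\rho_ke^{h_k'}/W$. Since $\log W=\mathcal K+\sum_kq_k\rho_kh_k'$, Step 3 gives $\hat P|\log W|=o_P(1)$.

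Because $\sum_kq_kh_k'=0$, Jensen's inequality gives the pointwise bound
$$W^{-p}\le\exp\Big(-p\sum_kq_k\log\rho_k\Big)\le\sum_kq_k\rho_k^{-p}.$$
Hence $W^{-1}\to1$ in every $L^p(\hat P)$, and $\rho_k'=\rho_k/W$ satisfies $\hat P|\rho_k'-\rho_k|^2=o_P(1)$.

Subtract (15) from the stationarity condition for class $k$. This gives $\hat P[\rho_k'(e^{h_k'}-1)\tilde x]+\lambda_k(v_k',0)=o_P(1)$. Pairing with $h_k'$ yields
$$\hat P\big[\rho_k'(e^{h_k'}-1)h_k'\big]+\lambda_k\|v_k'\|^2\le o_P(1)\,\|h_k'\|. \tag{17}$$
Now $t(e^t-1)\ge c\,\psi(t)$, and $\rho_k'\ge c$ on a set of $\hat P$-measure at least $1-c_1$. By Jensen's inequality and Lemma 1(c), the left side of (17) is at least $c\min(\|h_k'\|^2,\|h_k'\|)$. Thus $h_k'=o_P(1)$, and so $h_k=o_P(1)$.

If $\chi=0$, normalizing subtracts $\sum_kq_kD_k$ from each slope. This vector has mean squared norm at most $C\Delta$. This proves (5).

**Part (iii).** For $0<\epsilon\le1$ we have $|e^t-1|\le2\epsilon+t(e^t-1)/\epsilon$. So (17) and (14) give $\hat P|\hat r_k-g_k|=o_P(1)$. In particular, $\hat r_k\ge c$ on a set of $\hat P$-measure at least $1-c_1$. Either the penalty or Lemma 1(c) then gives $\|\hat H_k^{-1}\|\le C$.

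Let $M_k=(\hat P-P)[g_kxx^\top]$. Truncation can only decrease $g_k(v^\top x)^2$, and it changes the $P$-mean by an arbitrarily small amount, uniformly over unit $v$. So Lemma 1(b) gives $M_k\succeq-o_P(1)I$. Truncating $g_k\|x\|^2/d$ as in Step 2 gives $\operatorname{tr}M_k=o_P(d)$. Together these imply that the nuclear norm $\|M_k\|_*$ is $o_P(d)$.

Also $\|\hat P[(\hat r_k-g_k)xx^\top]\|_*\le Cd\,\hat P|\hat r_k-g_k|$. With Lemma 3 we conclude that
$$\|\hat H_k^{-1}-H_k^{-1}\|_F^2\le C\|\hat H_k-H_k\|_*=o_P(d).$$
By Lemma 1(a), replacing $\hat H_k$ by $H_k$ in $x^\top\hat V_kx$ costs at most $C\|\hat H_k^{-1}-H_k^{-1}\|_F/\sqrt d=o_P(1)$ in $L^1(\hat P)$.

It remains to bound $\hat P|x^\top H_k^{-1}(\hat\Sigma_k-\Sigma_k)H_k^{-1}x|/n_k$. The samples of class $k$ contribute at most $Cq_kd/n_k\le C\sqrt\Delta$. Every other sample is independent of $\hat\Sigma_k$, so its term has $L^p$ norm at most $C_pd^{-1/2}$. Minkowski's inequality and the union bound give the second condition in (2). The first follows from Lemma 1(a) and $\|\hat H_k^{-1}\|\le C$. ∎

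### A.5 Proofs of the Corollaries

**Corollary 1.** By (5) we may replace $\hat f$ by $f^\circ$. By uniform approximation we may assume that $\varphi$ has three bounded derivatives. Lemma 2 and the union bound replace the left side by its mean. Given $x$, Lindeberg's replacement of $(D_j-D_k)^\top x$ by a Gaussian costs at most $C\|x\|^3(n_j^{-2}+n_k^{-2})$, whose mean is $O(d^{-1/2})$. ∎

**Corollary 2.** The constants $w_k=e^{-d_k/(2n_k)}$ track $V^*$. Indeed, $\hat P|x^\top V_k^*x-d_k/n_k|$ has vanishing mean by assumption, and it concentrates by Burkholder's inequality and the union bound. Apply Theorem 1 to (6). Adding $\log w_k$ to the fitted intercepts gives the fit with $w\equiv1$. ∎

**Corollary 3.** The unpenalized fit is affine equivariant, so take $\Sigma=I$ and $\mu_1=0$. Up to a common affine function, $f_k^*=\mu_k^\top x-\frac12\|\mu_k\|^2$. Hence $r_k^*=dP_k/dP$ and $H_k^*=I+\mu_k\mu_k^\top$, and $x^\top V_k^*x=d/n_k+O(d^{-1/2})$ in $L^2(P)$.

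By Corollary 2, the adjusted scores equal $\bar x_k^\top x-\frac12\|\mu_k\|^2$, up to a common affine function and $o_P(1)$ errors in the coefficients. Under $P_j$, the difference of scores $j$ and $k$ is Gaussian. By the union bound, its mean is $2s_{jk}^2+o_P(1)$ and its variance is $4s_{jk}^2+4\Delta_{jk}+o_P(1)$. This gives (7).

Finally, if $q_k\propto e^{d/(2n_k)}$, then $\Delta\le C/K$, and the logits $\hat f_k+\log q_k$ are the adjusted scores up to a constant. ∎

### A.6 Proof of Theorem 2

Let $(m^t,\beta^t,H^t,V^t)$ solve (3), with $A=0$ for $t=0$ and $A=V^{t-1}$ for $t\ge1$. Since $0\preceq V_k^t\preceq CI/d$, Lemma 4 and (9) hold with constants independent of $t$. By induction using Theorem 1(iii), round $t$ satisfies (5) with these parameters. By Lemma 1(a), it suffices to prove
$$\max_k\big(\|m_k^t-\theta_k^*\|+|\beta_k^t-b_k^*|+\|H_k^t-H_k^*\|\big)\le C\gamma^t. \tag{18}$$

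Let $J_{k,t}$ be the quantity (12) comparing round $t$ with the population solution. Thus $U=V^t-V^{t-1}$ and $U'=0$ for $t\ge1$. Put $B_{k,t}=B_k(H_k^*,H_k^t)$. The three-point identity [23], which follows by expanding the divergences, reads
$$\tfrac12\langle V_k^t-V_k^{t-1},\,H_k^t-H_k^*\rangle=B_{k,t-1}-B_{k,t}-B_k(H_k^t,H_k^{t-1}).$$
Hence
$$J_{k,t}\le B_{k,t-1}-B_{k,t}+e_{k,t},\qquad\sum_kq_ke_{k,t}=0,\qquad|e_{k,t}|\le C\Big\|\log\frac{Z^t}{Z^*}\Big\|_{L^2(P)}. \tag{19}$$

For $a,b>0$ we have
$$(a-b)\log\frac ab\ge4(\sqrt a-\sqrt b)^2,\qquad\Big|\log\frac ab\Big|\le2|\sqrt a-\sqrt b|\,(a^{-1/2}+b^{-1/2}).$$
Cauchy–Schwarz and (9) therefore give
$$\|m_k^t-\theta_k^*\|+\|H_k^t-H_k^*\|+P\big|\log(r_k^t/r_k^*)\big|\le C\sqrt{J_{k,t}}. \tag{20}$$
In particular, $B_{k,t}\le CJ_{k,t}$ by (13).

Write a bar for the $q$-average over $k$. Averaging (19) gives
$$\bar B_t\le C\bar J_t\le C(\bar B_{t-1}-\bar B_t).$$
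So $\bar B_t\le\frac C{1+C}\bar B_{t-1}$. Since $\bar B_0\le C$, both $\bar B_t$ and $\bar J_t$ decay geometrically.

To pass to individual classes, use the identity
$$\log\frac{Z^t}{Z^*}=(m_k^t-\theta_k^*)^\top x+(\beta_k^t-b_k^*)+\tfrac12x^\top(V_k^t-V_k^{t-1})x-\log\frac{r_k^t}{r_k^*}. \tag{21}$$
Its quadratic term has $L^1(P)$ norm at most $C\|H_k^t-H_k^{t-1}\|$. Averaging (21) over $k$ removes the intercepts, so (20) gives
$$P|\log(Z^t/Z^*)|\le C(\bar J_t+\bar J_{t-1})^{1/2}.$$
The function $\log(Z^t/Z^*)$ is bounded in $L^3(P)$ by (9). By interpolation, its $L^2(P)$ norm also decays geometrically, and so does $\max_k|e_{k,t}|$.

Now (19) yields $(1+C)B_{k,t}\le CB_{k,t-1}+C|e_{k,t}|$. Thus $B_{k,t}$, and then $J_{k,t}$, decay geometrically and uniformly in $k$. Inequality (20) bounds the first and third terms of (18). Integrating (21) against $P$ bounds the second. ∎

### A.7 Proof of Theorem 3

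**Part (b).** We first allow any fixed $\eta$ and $\delta$. Assumptions (A1)–(A4) hold, with $\Delta=d/n$. Up to a common affine function, $f_k^*=\log P_k(a)$, which is affine in $a$. Hence $r_k^*=dP_k/dP$ and $H_k^*=P_k(a=1)\,I$, so the solution (6) is bounded. In $L^1(P)$,
$$x^\top V_+^*x=\delta a+o(1),\qquad x^\top V_-^*x=o(1).$$
So the weights $w_+=e^{-\delta a/2}$ and $w_-=1$ track $V^*$, and Theorem 1 applies to them.

Their logarithms are affine and there is no penalty. Subtracting $\delta a/2$ from the fitted score $\hat f_+$ therefore gives the round $0$ fit, with the same $\hat r$ and $\hat V$. By Theorem 1(iii), the weights of round $1$ track $V^*$. Hence round $1$ satisfies (5) with the population parameters.

In probability, $D_-\to0$, the first coordinate of $D_+$ tends to zero, and $\|D_+\|^2\to\delta$. The limiting test score $\hat f_+^1-\hat f_-^1$ is thus $-\ell$ when $a=0$ and $\ell+\sqrt\delta\,G$ when $a=1$. In round $0$ the latter is lower by $\delta/2$. For $\delta=\ell^{3/2}$, the WCE of round $1$ is at most $\eta+Q(\ell^{1/4})+o_P(1)$, which is below $\varepsilon$ for small $\eta$.

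**Part (a).** Let $F=\hat f_+-\hat f_-+\log(q_+/q_-)$ and $\varphi(t)=\log(1+e^t)$. Write $F=b_0$ on $\{a=0\}$ and $F=b+\alpha u^\top z$ on $\{a=1\}$, with $\alpha\ge0$ and $\|u\|=1$.

The objective splits over these two sets. The value $b_0$ is the log ratio of the total weights of the two classes on $\{a=0\}$. Let $\kappa$ be the same log ratio on $\{a=1\}$. Then $(b,\alpha,u)$ minimizes
$$\mathcal G=e^\kappa\operatorname{avg}_+\varphi(-F)+\operatorname{avg}_-\varphi(F),$$
where the averages run over the samples of each class with $a=1$.

Put $s=\sqrt\delta/2$, so that $s^2/\ell\to\infty$ as $\eta\to0$. The following events do not depend on $q$ and have probability tending to one.

1. We have $b_0\ge\kappa-3\ell$, since $\kappa-b_0\to2\ell$.
2. We have $\|\operatorname{avg}_+z\|\le3s$. Also, some unit vector $u_0$, determined by the minority sample, has $u_0^\top z_i\ge s$ for all $n'$ minority samples with $a=1$. To see this, normalize the least-norm solution of $v^\top z_i=1$. The smallest singular value of these rows is $(\sqrt\delta-1+o_P(1))\sqrt{n'}$.
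3. We have $\operatorname{avg}_-e^{su_0^\top z/2}\le2e^{s^2/8}$, by the law of large numbers.
4. The majority frequencies of all half-spaces in $z$ are within $o(1)$ of their Gaussian probabilities, by the VC bound [21, Ch. 8].

We claim that on these events $p:=\Pr(b+\alpha G\ge b_0)\le\varepsilon$. This proves (a). A threshold below $b_0$ labels all points with $a=0$ positive, so the majority error is at least $1-\eta$. Any other threshold gives minority error at least $1-p$. Suppose instead that $p>\varepsilon$.

*Case 1: $\kappa\ge-s^2/16$.* Put $M=1+\max(\kappa,0)$, and test $\mathcal G$ at $F=M\frac s2(u_0^\top z-\frac s2)$. Events 2 and 3, with $\varphi(Mt)\le Me^t$, give $\min\mathcal G\le3Me^{-s^2/8}$. Events 1 and 4 give
$$\min\mathcal G\ge\tfrac\varepsilon2\,\varphi(\kappa-3\ell)\ge\tfrac\varepsilon2e^{-3\ell}\varphi(\kappa)\ge\tfrac\varepsilon4Me^{-3\ell-s^2/16}.$$
These bounds are incompatible for small $\eta$.

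*Case 2: $\kappa<-s^2/16$.* Stationarity in $b$ gives $\operatorname{avg}_-\varphi'(F)\le e^\kappa$. Since $\varphi'(t)\ge\frac12\min(1,e^t)$, event 4 implies, for each fixed $g$ with $\log(4/Q(g))\le s^2/16$,
$$b+\alpha g\le\kappa+\log(4/Q(g)). \tag{22}$$
Taking $g=0$ gives $b\le\kappa+3$. With $\varphi(t)\ge t$ and event 2, we get $\min\mathcal G\ge e^\kappa(-\kappa-3-3s\alpha)$.

Now test $\mathcal G$ at $F=\kappa+\frac s2u_0^\top z-\frac{s^2}8$. Using $\varphi(t)\le1+\max(t,0)$ on the minority and $\varphi(t)\le e^t$ on the majority, we get $\min\mathcal G\le e^\kappa(3-\kappa-s^2/16)$. Comparing the two bounds gives $\alpha\ge s/50$ for large $s$.

Let $Q(g_0)=\varepsilon$. Since $p>\varepsilon$, we have $b+\alpha g_0\ge\kappa-3\ell$. Take $g=g_0+s/100$, for which $\log(4/Q(g))\le(s/100)^2$ when $s$ is large. Then (22) gives
$$2(s/100)^2-3\ell\le(s/100)^2,$$
which is false for small $\eta$. ∎
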